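# A Tight Logarithmic Approximation for Choosing the Routing Tree in Maximum Elastic Scheduling

Claude

*Autonomous unpublished manuscript*

**Abstract** Maximum elastic scheduling places virtual machines (VMs) under the hose model so that their load can grow as far as possible without migration. Lu, Wu, Zheng and Fang solved this problem on a given tree. We consider one request in an arbitrary capacitated network whose traffic must follow a spanning tree, and we choose the tree as well as the placement. We give a deterministic polynomial-time $O(\min\{\kappa,\log p\})$-approximation of the maximum admissible load (MAL) over all spanning trees. Here $p$ is the number of physical machines (PMs), and $\kappa$ is the number of distinct link capacities after rounding down to powers of two. No capacity is exceeded, and both terms are optimal up to constant factors unless P = NP.

The same ratio holds for demand maximization in capacitated single-sink confluent flow with $p$ indivisible demands, either under the no-bottleneck assumption or with congestion 2. Under that assumption, this improves the $O(\log^6 n)$ ratio of Shepherd, Vetta and Wilfong for $n$-node networks and matches the logarithmic lower bound.

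**Keywords** data center network (DCN), elasticity, hose model, confluent flow, stable flow, approximation algorithm

## 1 Introduction

In the hose model [2], each VM has one unit of bandwidth that it may use toward any other VM. A link of a tree must therefore support as many units as there are VMs on its lighter side. Lu et al. [1] showed that the MAL of a tree is obtained by aggregating capacities toward the best root. A smaller load $k$, divided in the same proportions, can grow by the optimal factor $\mathrm{MAL}/k$.

They also asked about infrastructures beyond trees. In many networks the tree is itself a decision, because the routing protocol selects it from a richer topology [3]. This paper determines, up to a constant factor, how well that decision can be made in polynomial time.

### 1.1 Motivational Example

Take $p\ge5$ PMs with one slot each. Join them in a chain by links of capacity 2, and join each to a common switch by a link of capacity 1. A maximum-capacity spanning tree contains the chain and admits only five VMs. The star of thin links admits all $p$.

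In general, traffic toward the root merges whenever two routes meet, and it never separates again. A thick route that crosses many thin routes must absorb them or block them. It is not enough to resolve these conflicts one capacity scale at a time, since a constant loss per scale compounds to a polynomial loss. Our algorithm makes the losses of the scales add up instead.

### 1.2 Our Contributions

A DCN is a connected undirected graph $G$ with $n$ nodes. Link $e$ has a positive integer capacity $L_e$, and node $v$ has an integer number $N_v\ge0$ of slots. The $p\ge2$ nodes with $N_v>0$ are the PMs. The *class* of a link is $\lfloor\log_2L_e\rfloor$, and $\kappa$ is the number of distinct classes.

A placement $0\le z_v\le N_v$ is *admissible* on a spanning tree $T$ if, for every link $e$ of $T$, the lighter side of $T-e$ has load at most $L_e$. Let $\mathrm{MAL}(T)$ be the largest admissible total load, and let $\mathrm{MAL}^*=\max_T\mathrm{MAL}(T)$.

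**Theorem 1.** *A deterministic polynomial-time algorithm finds a spanning tree and an integral admissible placement on it with total load at least $\mathrm{MAL}^*/O(\min\{\kappa,\log p\})$.*

- We prove Theorem 1 by rounding a layered flow in three steps. The first loses nothing, the second loses a factor linear in the number of classes, and the third loses a constant.
- We obtain the same ratio for confluent flows with indivisible demands, under the no-bottleneck assumption or with congestion 2 (Theorem 5). This improves both demand-maximization results of [5].
- We adapt a construction of Shepherd and Vetta [6] to show that the ratios $\kappa/2$ and $\frac15\log_2n$ are NP-hard to achieve (Theorem 6).

Section 2 gives the algorithm and its analysis, and Section 3 gives the lower bound. Section 4 discusses earlier work, and Section 5 concludes.

## 2 Maximum Elastic Scheduling of VMs for General DCN with Tree Routing

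### 2.1 Reduction to a Fixed Root

The following is the aggregation principle of [1], stated for arbitrary trees.

**Lemma 1.** *A placement is admissible on $T$ if and only if, for some root $r$, all nodes $v$ can simultaneously send $z_v$ units to $r$ within the capacities of $T$.*

*Proof.* If they can, the side of $e$ away from $r$ has load at most $L_e$, and hence so does the lighter side. Conversely, let $r$ be a centroid of $T$ for the weights $z$. Then the side of each link away from $r$ is a lighter side. □

We try every root $r$ and replace each link by two opposite *link arcs*. A flow to $r$ is *confluent* if its support is acyclic and each vertex uses at most one outgoing arc. The root contributes its own $N_r$ slots. It remains to approximate OPT, the maximum value of a confluent flow in which each $v\ne r$ supplies at most $N_v$.

We prepare this instance as follows, writing $c(e)$ for arc capacities. The preparation and the algorithm apply to any directed graph.

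1. Give each PM $v\ne r$ a private *source*, joined to $v$ by a *supply arc* of capacity $N_v$. Delete the arcs leaving $r$, and let each arc entering $r$ end in a private *sink*. All other vertices are *inner*.
2. Let $B$ be the largest bottleneck capacity of a source–sink path. If there is no such path, then $\mathrm{OPT}=0$. Otherwise $B\le\mathrm{OPT}\le pB$. Truncate all capacities at $pB$, and change the unit by a power of two so that $2p\le B<4p$. OPT is measured in this unit from now on. Then delete the arcs of capacity below 1.
3. Merge the arcs entering each inner vertex through a binary in-tree of new inner vertices and infinite-capacity arcs. Every vertex now has at most two entering arcs.

Let $H$ be the largest class of a remaining link arc, and let $\kappa'$ be the number of their classes. Then
$$H\le\log_2(4p^2),\qquad \kappa'\le\min\{\kappa,H+1\}.$$

### 2.2 Basic Relaxation Based on LP

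We use a version of the multilayer relaxation of [5]. Arc $e$ is *available* in layer $i\in\{0,\dots,H\}$ if $c(e)\ge2^i$. Let $\sigma\ge0$ be a stock of flow held at the inner vertices.

A *$(j,\sigma)$-flow* assigns values $x_i(e)\ge0$ to the available arcs in layers $j\le i\le H$, subject to
$$\mathrm{out}_i(v)\le2^i\quad\text{for every vertex }v,\tag{1}$$
$$\mathrm{out}_{\le i}(v)\le\sigma(v)+\mathrm{in}_{\le i}(v)\quad\text{for every inner }v,\text{ with equality for }i=H.\tag{2}$$
The subscripts specify the layers over which outflow or inflow is summed. Condition (2) lets flow move to higher layers but never to lower ones. The *value* is the total amount entering the sinks.

This is an ordinary network flow. Each inner vertex becomes an upward chain of copies, with its stock entering at the bottom. Flow leaves a vertex in layer $i$ through a gate of capacity $2^i$. Hence, if $\sigma$ consists of multiples of $2^j$ and a $(j,\sigma)$-flow exists, we can compute a maximum one whose values are all multiples of $2^j$.

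Let $F$ be the maximum value of a $(0,0)$-flow.

**Lemma 2.** $F\ge\mathrm{OPT}/4$.

*Proof.* In an optimal confluent flow, discard the sources that send less than 1. The loss is less than $p\le\mathrm{OPT}/2$. Each used arc now carries some $z(e)\in[1,2^{H+1})$, because its flow eventually crosses a link arc. Put $z(e)/2$ in layer $\lfloor\log_2z(e)\rfloor$. The arc is available there and (1) holds. Flow values never decrease along a route, so (2) holds. □

### 2.3 An Up-Down Solution

#### 2.3.1 Bottom-Up Pairing

The first step replaces the layered flow by four families of disjoint paths per layer. Start with $\sigma=0$. For each *stage* $j=0,\dots,H$, do the following.

**(a)** Compute a maximum $(j,\sigma)$-flow $x$ in multiples of $2^j$.

**(b)** Set $y_j=x_j$. Remove layer $j$ from $x$, and add its net inflow to $\sigma$.

**(c)** Each inner vertex with remaining outflow *points* to one positive outgoing value $x_i(e)$, in the lowest layer in which it has outflow. While the pointers contain a cycle, subtract the smallest pointed value on the cycle from all pointed values on it, and recompute the pointers.

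**(d)** Visit the inner vertices in a topological order of the pointers. If $\sigma(v)$ is an odd multiple of $2^j$, transfer $2^j$ from its pointed value $x_i(e)$ to $y_j(e)$. Decrease $\sigma(v)$ by $2^j$. If the head of $e$ is inner, increase its stock by $2^j$.

**(e)** Cancel the directed cycles in $y_j$. Split what remains into four families of vertex-disjoint paths, each path carrying $2^j$, as in the proof of Theorem 2.

We number the families by *ranks* $\rho=1,\dots,R$, where $R=4(H+1)$. Rank $\rho$ belongs to stage $j(\rho)=\lfloor(\rho-1)/4\rfloor$.

#### 2.3.2 Stable Flow

Paths of different ranks may still cross. We resolve all these crossings at once with the following result.

**Stable flow theorem** (Fleiner [8]; see also [9]). *Consider a network with terminals $s,t$ and integer capacities. Suppose that every other node strictly orders its entering arcs and strictly orders its leaving arcs. A directed walk of unsaturated arcs, with nonterminal interior nodes, blocks a flow if both of the following hold:*

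- *its first node is a terminal, or prefers the first arc to some leaving arc with positive flow;*
- *its last node is a terminal, or prefers the last arc to some entering arc with positive flow.*

*An integral flow with no blocking walk exists and can be found in polynomial time.*

Let $g(j)$ be the smallest link class that is at least $j$. For a rank $\rho$ of stage $j$, put
$$q_\rho=2^{\lfloor(j+g(j))/2\rfloor}.$$
These numbers are nondecreasing and satisfy
$$2^j\le q_\rho\le2^{g(j)},\qquad q_{\rho+8}\ge2q_\rho,\qquad\sum_{\rho=1}^R\frac{2^{j(\rho)}}{q_\rho}\le16\kappa'.\tag{3}$$
For the last inequality, the ranks with a given value of $g(j)$ contribute at most $4\sum_{d\ge0}2^{-\lfloor d/2\rfloor}=16$.

The *path network* has a node $(v,\rho)$ for every inner vertex $v$ and rank $\rho$. All sources are merged into $s$, and all sinks into $t$. There are two kinds of arcs.

- Each arc $uv$ of family $\rho$ gives a *horizontal* arc $(u,\rho)\to(v,\rho)$. Its capacity is $2^{j(\rho)}$ if $uv$ is a supply arc, and $q_\rho$ otherwise.
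- The *vertical* arcs are $(v,\rho)\to(v,\rho+1)$. Their capacity exceeds the sum of all horizontal capacities.

The network is acyclic, and its vertical arcs are never saturated. Every nonterminal node has at most one arc of each kind on each side. On both sides, it prefers the vertical arc. We compute a stable flow $f$ and regard it as a flow in the prepared graph whose arcs carry ranks.

For an inner vertex used by $f$, let $\lambda(v)$ be the smallest rank of a used arc leaving $v$. Put $V_\rho=\{v:\lambda(v)=\rho\}$. Theorem 3 shows that $\lambda$ never decreases along $f$, and that the used arcs inside $V_\rho$ form disjoint paths.

#### 2.3.3 Top-Down Schedule

The last step chooses one outgoing arc for each used inner vertex, in the order $V_R,\dots,V_1$. A used arc that leaves $V_\rho$ is an *exit arc*.

Consider a maximal path $v_1,\dots,v_\ell$ inside $V_\rho$, possibly a single vertex. In the flow $f$, let

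- $a_t$ be the inflow of $v_t$ from outside $V_\rho$;
- $o_t$ be the total flow on the exit arcs of $v_t$;
- $h_t$ be the flow from $v_t$ to $v_{t+1}$, with $h_0=h_\ell=0$.

We cut the path into consecutive *blocks*. For a block starting at $v_k$, put $A_t=h_{k-1}+a_k+\dots+a_t$. The block ends at the first $m$ with $\sum_{t=k}^m o_t/A_t\ge1$, or at $m=\ell$ if there is none. Define
$$\pi=1-\sum_{t=k}^{m-1}\frac{o_t}{A_t},\qquad
\gamma=\begin{cases}\dfrac{o_m-\pi A_m}{o_m+h_m-\pi A_m},&m<\ell,\\[2mm]1,&m=\ell.\end{cases}$$

Each block has the following distribution of choices.

1. Its first exiting vertex is $v_t$ with probability $o_t/A_t$ for $t<m$, and $v_m$ with probability $\pi$.
2. If the first exiting vertex is not $v_m$, then $v_m$ also exits, with probability $\gamma$.
3. Each exiting vertex picks an exit arc with probability proportional to $f$. Every other vertex picks the next arc of the path.

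The support has polynomial size. The algorithm selects one choice per block deterministically, as in the proof of Theorem 4.

> **Algorithm 1. Elastic Tree Selection**
>
> **Input:** a DCN $G$. **Output:** a spanning tree and a placement.
>
> 1. For each root $r$, perform steps 2–5.
> 2. Prepare the instance and build the path families.
> 3. Compute a stable flow in the path network.
> 4. Choose one outgoing arc per used inner vertex, from rank $R$ down to rank 1.
> 5. Extend the chosen links to a spanning tree. With the original capacities, compute an integral maximum flow from the PMs to $r$ in that tree, and fill the slots of $r$.
> 6. Return the best result.

### 2.4 Properties and Extensions

#### 2.4.1 Properties

**Theorem 2.** *Bottom-up pairing runs in polynomial time and has the following properties.*

1. *Every arc used in stage $j$ has capacity at least $2^j$. A supply arc occurs in at most one family of stage $j$, and only if it is available in layer $j$.*
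2. *The families together carry a flow $y$ of value at least $F$.*
3. *At every inner vertex and for every $\rho$, the inflow of $y$ in ranks at most $\rho$ is at least its outflow in those ranks.*

*Proof.* We maintain the following invariant before stage $j$. The stock $\sigma$ is the net inflow of $y_0+\dots+y_{j-1}$ and consists of nonnegative multiples of $2^j$. Moreover, there is a $(j,\sigma)$-flow whose value, added to the amount already delivered to the sinks, is at least $F$. This holds for $j=0$.

Step (a) is possible by integrality. By (2), the stock is nonnegative after step (b). If $j=H$, it is zero and nothing remains of $x$. Otherwise the remaining layers form a $(j+1,\sigma)$-flow.

Suppose that step (c) subtracts $\varepsilon$ along a cycle through $v$. Since $v$ points into its lowest used layer, every positive left side of (2) at $v$ falls by $\varepsilon$. Each right side falls by at most $\varepsilon$ and remains nonnegative. The equality for $i=H$ is preserved, as is the value. Each cancellation makes a variable zero and keeps all values multiples of $2^j$.

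In step (d), a vertex with positive stock has outflow by the equality in (2). It therefore has a pointer, and the pointed value is at least $2^j$. Suppose that the transfer takes place in layer $i$.

- At the tail, both sides of (2) fall by $2^j$ for layers at least $i$. For lower layers the left side is zero.
- At the head, the new stock compensates for the lost inflow.

Thus (2) is preserved. Any value lost by $x$ is delivered by $y_j$. After step (d), all stocks are multiples of $2^{j+1}$. This proves the invariant and property 2. Property 1 holds because step (d) uses only arcs that leave inner vertices and are available in a higher layer.

For step (e), regard $y_j/2^j$ as an acyclic multigraph. Each vertex has at most one leaving arc from (b) and one from (d). Hence $d^+(v)\le2$, and the preparation gives $d^-(v)\le4$.

Form a bipartite multigraph with an edge $u^+v^-$ for each arc $uv$. For each $v$, add $4-\max\{d^+(v),d^-(v)\}$ dummy edges $v^+v^-$. By König's theorem, its edges have a proper coloring with four colors. The real arcs of one color form vertex-disjoint paths.

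At $v$, the side of larger degree uses every color that is not on a dummy edge of $v$. The colors on the other side are a subset of these. Consequently, the net inflows at $v$ of the four families never have opposite signs. Each partial sum in property 3 therefore lies between the stocks before and after the stage, and is nonnegative. □

**Theorem 3.** *The stable flow satisfies $|f|\ge F/(16\kappa'+1)$. Every used arc entering an inner vertex $v$ has rank at most $\lambda(v)$. Consequently:*

1. *$\lambda$ is nondecreasing along used arcs;*
2. *the used arcs inside $V_\rho$ form vertex-disjoint paths;*
3. *each vertex of $V_\rho$ carries at most $w_\rho:=16q_\rho$;*
4. *each used arc leaving a vertex of $V_\rho$ has capacity at least $q_\rho$.*

*Proof.* Let $Z$ be the set of nodes of the path network that are reachable from $s$ along unsaturated arcs. Stability gives $t\notin Z$. Every arc leaving $Z$ is saturated, and hence horizontal. By property 3 of Theorem 2, $y$ extends along the vertical arcs to an $s$–$t$ flow. Therefore
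$$F\le\sum_{a\in\delta^+(Z)}2^{j(a)}=\sum_{a\in\delta^+(Z)}\frac{2^{j(a)}}{\mathrm{cap}(a)}\,f(a),\tag{4}$$
where $j(a)$ is the stage of $a$.

Decompose $f$ into $s$–$t$ paths. We claim that no such path leaves $Z$ twice in the same rank. Otherwise it re-enters $Z$ along a horizontal arc, at some nonterminal node $u$. The tail of that arc is outside $Z$, so an unsaturated walk from $s$ to $u$ must end with the vertical arc. Node $u$ prefers this arc to the used horizontal one. The walk is thus blocking, a contradiction.

Each path also contains exactly one supply arc. Its coefficient in (4) is therefore at most $1+\sum_\rho2^{j(\rho)}/q_\rho\le1+16\kappa'$. This proves the bound on $|f|$.

Next, suppose that $v$ has a used leaving arc of rank $\rho$ and a used entering arc of rank $\rho'>\rho$. Then the vertical walk from $(v,\rho)$ to $(v,\rho')$ is blocking. Hence every used arc entering $v$ has rank at most $\lambda(v)$.

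A used arc $uv$ of rank $\rho$ between inner vertices thus satisfies $\lambda(u)\le\rho\le\lambda(v)$. This gives (1). It also shows that the arcs inside $V_\rho$ belong to family $\rho$, which gives (2).

A vertex has at most one entering arc of each rank. Since $q$ doubles every eight ranks, $\sum_{\rho'\le\rho}q_{\rho'}\le16q_\rho$, which gives (3). Finally, a non-supply arc of stage $j$ has capacity at least $2^j$, and hence at least $2^{g(j)}$. Since $q$ is nondecreasing, this gives (4). □

We need a standard rounding lemma, which is a special case of the theorem of Karp et al. [10]. We include its proof.

**Lemma 3.** *Suppose that we are given finitely many distributions, each explicitly supported on nonnegative rational vectors of $\ell_1$-norm at most $W$. In polynomial time, we can select one vector from each support so that their sum exceeds the sum of the means by at most $W$ in every coordinate.*

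*Proof.* Give each vector $b$ of each distribution a variable $z_b$, initially its probability. Call coordinate $i$ *active* if $\sum(1-z_b)b_i>W$, where the sum is over the fractional variables.

Suppose that there are $k>0$ fractional variables, belonging to $d$ distributions. Then $\sum(1-z_b)=k-d>0$, so fewer than $k-d$ coordinates are active. We can therefore move the fractional variables while preserving their sum in each distribution and the value of every active coordinate. Move until a variable becomes integral, and repeat.

A coordinate keeps its initial value until it is first inactive. After that it can rise by at most $W$ in total. □

**Theorem 4.** *There is an absolute constant $C\ge2$ with the following property. In polynomial time, the amounts that the sources send in $f$ can be routed confluently on the arcs used by $f$, so that each vertex of $V_\rho$ carries at most $Cq_\rho$.*

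*Proof.* Fix $\rho$ and write $w=w_\rho$. Assume that the vertices of higher ranks have chosen their arcs. The inflows $a_t$ still have their values in $f$, since lower ranks have not yet been changed.

*Blocks are small.* In a block $v_k,\dots,v_m$, put $O_t=o_k+\dots+o_{t-1}$. Conservation gives
$$0<A_t=O_t+o_t+h_t\le O_t+w.$$
By the choice of $m$,
$$1>\sum_{t=k}^{m-1}\frac{o_t}{A_t}\ge\sum_{t=k}^{m-1}\frac{o_t}{O_t+w}\ge\int_0^{O_m}\frac{du}{u+w}=\ln\Big(1+\frac{O_m}{w}\Big).$$
Thus $A_m\le O_m+w<3w$.

If $m<\ell$, the stopping rule gives $\pi A_m\le o_m$, and $h_m>0$. Hence $\gamma\in[0,1]$. In both cases $o_m>0$, so $v_m$ has an exit arc.

Every choice makes some vertex of the block exit. The amount passed to the next block therefore depends only on this block's choice, and consists only of its own inflows $a_t$. Under any choices, each vertex of $V_\rho$ carries inflow from at most two blocks. Its load is less than $6w$.

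*The choices are unbiased.* Let the blocks choose independently. Assume inductively that the amount entering $v_k$ from the preceding block has mean $h_{k-1}$. This amount is independent of the present block's choice.

For $t<m$, the mean amount exiting at $v_t$ is $(o_t/A_t)A_t=o_t$. The mean load of $v_m$ is therefore $A_m-O_m=o_m+h_m$. Of this, $\pi A_m$ comes from the event that $v_m$ is the first exiting vertex. The mean amount exiting at $v_m$ is thus
$$\pi A_m+\gamma(o_m+h_m-\pi A_m)=o_m.$$
The mean amount passed on is $h_m$, which completes the induction. Each exit arc consequently has mean flow equal to its value in $f$.

*Selecting the choices.* For $d\ge1$, call a vertex of $V_{\rho+d}$ an *outlet* if its chosen arc leaves $V_{\rho+d}$. From an exit arc of $V_\rho$, the chosen arcs determine a unique route to a sink. This route meets at most one outlet of each rank.

Let $\xi\ge0$ be a vector of flows on the exit arcs. Define $M\xi$ to have one coordinate per outlet. For an outlet of rank $\rho+d$, this coordinate is the amount of $\xi$ passing through it, divided by $d(d+1)$. Since $\sum_{d\ge1}1/(d(d+1))=1$, we have $\|M\xi\|_1\le\|\xi\|_1$.

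Number the blocks consecutively on each path. Let $\xi_b$ be the exit flow of block $b$, taken to be zero if there is no such block. The choice of block $b$ affects only $\xi_b+\xi_{b+1}$. This vector depends only on blocks $b-1,b,b+1$, and its norm is less than $9w$.

Apply Lemma 3 to the even blocks of all paths, with the vectors
$$M\,\mathbb E[\xi_b+\xi_{b+1}\mid\text{choice of block }b].$$
This fixes their choices. It raises the conditional expectation of $M\xi$, where $\xi=\sum_b\xi_b$, by at most $9w$ in each coordinate. With these choices fixed, apply Lemma 3 in the same way to the odd blocks. In total, the load of an outlet of rank $\rho+d$ rises by at most $18d(d+1)w_\rho$.

*Summing the errors.* Loads never decrease along chosen arcs, so it suffices to bound the outlets. An outlet of rank $\rho$ starts with load below $6w_\rho$ and later receives the errors of the lower ranks. By the growth of $q$ in (3), its final load is at most
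$$6w_\rho+18\sum_{d=1}^{\rho-1}d(d+1)w_{\rho-d}\le16q_\rho\Big(6+18\sum_{d\ge1}d(d+1)2^{-\lfloor d/8\rfloor}\Big)=:Cq_\rho.$$
The chosen arcs are acyclic by parts 1 and 2 of Theorem 3. □

*Proof of Theorem 1.* Consider the confluent flow of Theorem 4. By part 4 of Theorem 3, each non-supply arc carries at most $C$ times its capacity. By part 1 of Theorem 2, a supply arc $e$ carries at most $\sum_{j\ge0:\,2^j\le c(e)}2^j<2c(e)$. Dividing by $C$ gives a feasible confluent flow of value
$$\frac{|f|}{C}\ge\frac{\mathrm{OPT}}{4C(16\kappa'+1)}.$$

After the preparation is undone, its links form a tree directed toward $r$. The maximum flow to $r$ in any spanning tree containing these links is at least as large. It can be taken integral, because the original capacities are integers. By Lemma 1, the resulting placement is admissible. For the root of an optimal solution, its load is at least $\mathrm{MAL}^*/(4C(16\kappa'+1))$. Finally, $\kappa'=O(\min\{\kappa,\log p\})$. □

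#### 2.4.2 Extensions

In *demand maximization*, $p\ge2$ indivisible demands are located in a directed or undirected graph with a root. We seek a subset of maximum total size that can be routed confluently to the root within the capacities. The *no-bottleneck assumption* says that no demand exceeds any capacity.

Capacities may be on links or on non-root nodes. The second case reduces to the first by giving each arc the capacity of its tail. As before, $\kappa$ counts capacity classes.

**Theorem 5.** *Under the no-bottleneck assumption, demand maximization has a deterministic polynomial-time $O(\min\{\kappa,\log p\})$-approximation. Without the assumption, the same ratio is achievable with every load at most twice its capacity, compared with an optimum that respects the capacities.*

*Proof.* Discard every demand that cannot be routed on its own. Give each remaining demand $d$ its own source and a supply arc of capacity $d$. After scaling, make this arc available only in layer $i=\lfloor\log_2d\rfloor$. Lemma 2 still holds, because a routed demand sends exactly $d$. Theorems 2–4 apply unchanged.

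We obtain a tree and a feasible fractional routing on it of value $\mathrm{OPT}/O(\kappa')$. Keep only the demands with positive flow. Such a demand enters in stage $i$. By Theorem 3, every later arc of its route has capacity at least $2^i>d/2$.

Under the no-bottleneck assumption, use the original capacities. Otherwise double them. In either case, each kept demand fits on its route by itself.

Scan the kept demands in nonincreasing order of size, accepting each one that fits. If $d$ is rejected at an arc, that arc already has positive load, and hence load at least $d$. It is therefore more than half full.

At the end, consider the arcs that are more than half full and have no other such arc between them and the root. They separate all rejected demands from the root, and their subtrees are disjoint. The fractional value is at most their total capacity plus the accepted demand outside these subtrees. This is at most twice the total accepted demand. □

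## 3 Hardness of Maximum Elastic Scheduling with Tree Routing

The construction below is the half-grid of Shepherd and Vetta [6]. We change the capacities to powers of two and add copies, because the hose model does not prescribe the root.

We use the following NP-hard problem [12]; see also [6]. The input is an undirected graph $J$ whose edges are marked *thick* or *thin*, with distinct terminals called left, right, bottom and top. The question is whether $J$ has a left–right path of thick edges and a bottom–top path that are vertex-disjoint. We may assume that $J$ is connected.

**Theorem 6.** *For every fixed $\kappa\ge2$, it is NP-hard to approximate $\mathrm{MAL}^*$ within $\kappa/2$ on networks with $\kappa$ classes. On general networks, it is NP-hard to approximate it within $\frac15\log_2n$.*

*Proof.* Put $m=2^\kappa-1$ and $c_i=2^{\kappa-1-\lfloor\log_2i\rfloor}$. Then
$$\sum_{i=1}^m c_i=\kappa2^{\kappa-1},\qquad ic_i<2^\kappa.$$

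Create a cell $(i,j)$ for each $1\le i\le j\le m$. If $i<j$, the cell is a copy of $J$ whose thick edges have capacity $c_i$ and whose thin edges have capacity $c_j$. A diagonal cell is a single node. The cells are linked as follows.

- Row $i$ starts at a PM with $c_i$ slots. It passes from left to right through $(i,m),\dots,(i,i)$, using connecting links of capacity $c_i$.
- Column $j$ passes from bottom to top through $(j,j),\dots,(1,j)$ and ends at a common hub. Its connecting links have capacity $c_j$.

If $J$ is a yes-instance, PM $i$ can follow row $i$ and then column $i$. These routes meet only at the hub and deliver $\kappa2^{\kappa-1}$.

Suppose that $J$ is a no-instance, and consider any confluent flow to the hub. Call $(i,j)$ *blocked* if more than $c_j$ enters it from the left. Diagonal cells are never blocked.

In a blocked cell, that flow must follow thick edges and leave on the right. Flow leaving at the top would then have to come from the bottom. It would meet the thick path and follow it, which is a contradiction. Thus a blocked cell sends nothing upward.

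Set $j_0=m$. For $i=1,2,\dots$, let $j_i$ be the largest $j\in[i,j_{i-1}]$ for which $(i,j)$ is unblocked. Stop at the first $k$ with $j_k=k$. Let $Z$ consist of the hub and the cells $(i,j)$ with $i\le k$ and $j\le j_i$.

Every column link entering $Z$ comes from the top of a blocked cell. Hence flow enters $Z$ only through the left links of the cells $(i,j_i)$. Its value is at most
$$\sum_{i=1}^k c_{j_i}\le kc_k<2^\kappa.$$

Now take $\kappa$ copies of the construction sharing the hub, and apply Lemma 1. In the yes-case, $\mathrm{MAL}^*\ge\kappa^22^{\kappa-1}$. In the no-case, the hub as root receives less than $\kappa2^\kappa$. Any other root receives at most the slots of its own copy plus the capacity of one link leaving the hub. This is at most $(\kappa+1)2^{\kappa-1}<\kappa2^\kappa$. The gap therefore exceeds $\kappa/2$.

The network has $n\le\kappa4^\kappa|V(J)|$ nodes. For $\kappa=\max\{16,\lceil4\log_2|V(J)|\rceil\}$, its size is polynomial and $\log_2n\le\frac52\kappa$. This proves the second statement. □

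Since $p\le n$, neither term in Theorem 1 can be improved by more than a constant factor unless P = NP.

## 4 Related Work

Duffield et al. [2] introduced the hose model, and Kumar et al. [15] studied tree provisioning for fixed endpoints. Dutta et al. [3] and Lu et al. [1] optimize the placement on a given tree. The latter also discuss multipath routing in fat trees. Rost et al. [16] embed a virtual cluster in a general network by routing its VMs to one logical switch, without requiring the routes to form a tree.

For confluent flow with uniform node capacities, Chen et al. [4] gave a 3-approximation for demand maximization. For nonuniform capacities, Shepherd and Vetta [6] proved a logarithmic hardness gap under the no-bottleneck assumption, and polynomial hardness without it.

The closest work is that of Shepherd, Vetta and Wilfong [5]. They obtained an $O(\log^6n)$-approximation under the no-bottleneck assumption, and a polylogarithmic approximation with congestion 2 without it. The multilayer relaxation is theirs. So is the idea of resolving conflicts between layers by proposals, as in stable matching. Golin et al. [7] later obtained a ratio polylogarithmic in the number of sources. We know of no earlier logarithmic upper bound.

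Several other ingredients are also known. Rounding flows through successive powers of two comes from unsplittable flow [13, 14]. Stable flows are due to Fleiner [8]. Lemma 3 comes from [10] and follows the method of Beck and Fiala [11]. Our contributions are the lossless reduction to four path families per layer, the cut bound for a stable flow on these families, and the bounded, unbiased rounding of its remaining splits.

## 5 Conclusions

The maximum admissible load over all routing trees can be approximated within $O(\min\{\kappa,\log p\})$, and this order is optimal unless P = NP. In particular, any network with a bounded number of link speeds admits a constant-factor approximation. The same algorithm settles the order of approximability of capacitated confluent demand maximization under the no-bottleneck assumption.

The guarantees compare with the best tree, and make no claim about multipath routing. The constant $C$ is large, and we have not evaluated the algorithm experimentally. The optimal leading constant remains open.
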